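\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Q}{\mathrm{Q}_+}
\newcommand{\AQ}{\widetilde{\mathrm{Q}}_+}
\newcommand{\id}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cart}{\mathbin{\square}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{On the Asymptotic Nonnegative Subrank of Matrices\\ and its Relation to Representability over Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic nonnegative subrank of a matrix measures the growth of the largest induced matching in its Kronecker powers. It is at least the size $r$ of the largest triangular submatrix with nonzero diagonal, and we ask when equality holds. We answer this for all matrices with $r\le 3$, for the cocircuit matrices of all matroids, and for a further class that we call graded and thick. In these cases, equality holds if and only if the support of the matrix can be realized in dimension $r$, with invertible nonzero entries, over a ring whose tensor powers all satisfy the rank condition. The ring is obtained from an abstract point of the asymptotic spectrum of nonnegative matrices. As a consequence, a finite projective plane is Desarguesian exactly when its non-incidence matrix has asymptotic nonnegative subrank $3$. We also show that this parameter is neither additive nor multiplicative, and that its values, which are integers below $3$, accumulate from above at every integer from $3$ on.
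\end{abstract}

\section{Introduction}

The nonnegative subrank $\Q(A)$ of a nonnegative matrix $A$ is the largest $q$ for which $\id_q=XAY^\top$ with $X,Y$ nonnegative. Chee, Le and Ta~\cite{CLT} introduced it as the counterpart of the nonnegative rank in their asymptotic spectrum of nonnegative matrices. They identified it with the size of the largest induced matching in the support of $A$, and studied the growth rate
\[
\AQ(A)=\lim_{m\to\infty}\Q(A^{\otimes m})^{1/m}=\sup_m \Q(A^{\otimes m})^{1/m}.
\]
Their computation of this rate for triangular matrices~\cite[Section 4.3]{CLT} gives
\begin{equation}\label{eq:tri}
\AQ(A)\ge\tau(A),
\end{equation}
where $\tau(A)$ is the size of the largest submatrix that is triangular with nonzero diagonal, up to permuting rows and columns.

In this paper, we ask when \eqref{eq:tri} is an equality. Linear algebra supplies one possible reason: some matrix over a field may have the same support as $A$ and rank $\tau(A)$. Since induced matchings have nothing to do with coordinates, one might expect many other reasons. We prove that for large classes of matrices there are none, provided that fields are replaced by suitable noncommutative rings.

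\subsection{Notations and Definitions}

Both sides of \eqref{eq:tri} depend only on the support. We therefore work with $0/1$ matrices, and view each row as a subset of the set $E$ of columns. We write $\one_k$ for the all-ones row of length $k$, and $U$ for the $3\times3$ matrix with zeros on the diagonal and ones elsewhere.

A \emph{chain} of length $s$ consists of rows $c_1,\dots,c_s$ and columns $e_1,\dots,e_s$ such that $e_i\in c_i$, and $e_j\notin c_i$ for $i<j$. Thus $\tau(A)$ is the length of a longest chain. We call $A$ \emph{graded} if every row is the first row of some longest chain and every column is the last column of some longest chain. We call $A$ \emph{thick} if, up to permutations, it has a block triangular submatrix whose diagonal blocks are one copy of $U$ and $\tau(A)-2$ entries equal to $1$. For instance, $A\oplus U$ is graded and thick whenever $A$ is graded.

The \emph{cocircuit matrix} $A_M$ of a matroid $M$ has the elements of $M$ as columns and the complements of the hyperplanes as rows. For a simple matroid of rank $3$, such as a projective plane, it is the line--point non-incidence matrix.

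\paragraph*{Realizations over rings}
Rings are associative and unital. A ring $R$ satisfies the \emph{rank condition} if $XY=\id_p$, with $X\in R^{p\times q}$ and $Y\in R^{q\times p}$, implies $p\le q$. If a ring has a homomorphism to such a ring, then it satisfies the condition too.

\begin{definition}
A ring $R$ is \emph{admissible} if $R^{\otimes m}=R\otimes_\ZZ\dots\otimes_\ZZ R$ satisfies the rank condition for every $m\ge1$. An \emph{$r$-realization} of $A$ over $R$ is a pair of matrices $X,Y$ over $R$, where $X$ has $r$ columns and $Y$ has $r$ rows, such that $(XY)_{c,e}$ is zero if $A_{c,e}=0$ and is a unit otherwise.
\end{definition}

Nonzero commutative rings and matrix rings over fields are admissible. We denote the rows of $X$ by $x_c$ and the columns of $Y$ by $y_e$.

\subsection{Related work}

The parameter $\AQ$ also appears, under the name $\mathrm{mimsup}$, in the work of Groenland et al.~\cite{GMNPR} on the graph homomorphism problem. They compare it with $\tau$ and with the minimum rank of the support. It is a special case of the Sperner capacity of a digraph~\cite{GKV}. Upper bounds by rank go back to Haemers~\cite{Hae} for Shannon capacity and to~\cite{CFGLS} for Sperner capacity, and the version with matrix blocks is the fractional Haemers bound~\cite{Bla,BC}. These bounds pass from a representation to a capacity, whereas our theorem goes in the opposite direction.

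Matroids were used to study minimum ranks of supports in~\cite{BFHRS}. Their representations over noncommutative rings were developed by Pendavingh and van Zwam~\cite{PvZ}. The result closest to ours is due to B\'erczi et al.~\cite{BGILPS}: a connected matroid is representable over a skew field if and only if it admits iterated matroid tensor products with $U_{2,3}$ of every length. Their hypothesis provides a submodular rank function on all subsets of each product, while ours only bounds one number for each Kronecker power. The resulting classes also differ, since some matroids are representable over a matrix ring but over no skew field~\cite{PvZ}.

\subsection{Contribution}

Our results are the following.
\begin{enumerate}[leftmargin=*]
\item Suppose that $\tau(A)\le3$, or that $A$ is a cocircuit matrix, or that $A$ is graded and thick. Then $\AQ(A)=\tau(A)$ if and only if $A$ has a $\tau(A)$-realization over an admissible ring (Theorem~\ref{thm:main}). We do not know whether this criterion is necessary for the remaining matrices.
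\item A finite projective plane $\Pi$ satisfies $\Q(A_\Pi^{\otimes m})=3^m$ for all $m$ if and only if it is Desarguesian (Theorem~\ref{thm:planes}).
\item The parameter $\AQ$ is neither additive under $\oplus$ nor multiplicative under $\otimes$, and it is not the minimum of finitely many spectral points (Theorem~\ref{thm:char}).
\item The only values of $\AQ$ below $3$ are $0,1,2$, but every integer $r\ge3$ is the limit of a strictly decreasing sequence of values (Theorem~\ref{thm:values}). In contrast, the asymptotic subranks of order-three tensors with coefficients in a fixed finite set have no accumulation point~\cite{BCLSZ}.
\end{enumerate}

\paragraph{Organization} Section~\ref{sec:spectrum} recalls the asymptotic spectrum and proves two basic bounds. The criterion is established in Section~\ref{sec:main}, and its consequences are derived in Section~\ref{sec:consequences}. One technical lemma is deferred to Appendix~\ref{app}.

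\section{The asymptotic spectrum and two basic bounds}\label{sec:spectrum}

A \emph{spectral point} is a map $\phi$ from nonnegative matrices to $\mathbb R_{\ge0}$ that is additive under $\oplus$, multiplicative under $\otimes$, and satisfies $\phi(\id_n)=n$ and $\phi(XAY^\top)\le\phi(A)$ for nonnegative $X,Y$. In particular, $\phi$ does not increase on passing to a submatrix, and it is unaffected by permutations and by zero or repeated rows and columns. We use the following instance of Strassen's duality~\cite{Str}.

\begin{theorem}[{\cite[Theorem 3.7]{CLT}}]\label{thm:duality}
For every nonnegative matrix $A$, we have $\AQ(A)=\min_\phi\phi(A)$, where $\phi$ ranges over the spectral points.
\end{theorem}

The counting argument behind \eqref{eq:tri} also works for blocks.

\begin{lemma}\label{lem:block}
If $N=\left(\begin{smallmatrix}A&0\\ Z&B\end{smallmatrix}\right)$ is nonnegative, then $\phi(N)\ge\phi(A)+\phi(B)$ for every spectral point $\phi$.
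\end{lemma}
\begin{proof}
Index the blocks of $N^{\otimes n}$ by pairs $I,J\subseteq[n]$, which record the positions where the second block row and the second block column are used. The block $(I,J)$ vanishes unless $J\subseteq I$. Hence the blocks with $|I|=|J|=k$ form a direct sum, and $\binom nk\phi(A)^{n-k}\phi(B)^k\le\phi(N)^n$. Sum over $k$, take $n$th roots and let $n\to\infty$.
\end{proof}

In particular $\phi(A)\ge\tau(A)$. For a set $T$ of columns, let $A|_T$ be the submatrix on these columns, and let $A/T$ consist of the rows that vanish on $T$. Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:quot}
\phi(A|_T)\le\phi(A)-\phi(A/T).
\end{equation}
The second bound is the rank argument of Haemers.

\begin{lemma}\label{lem:upper}
If $A$ has an $r$-realization over an admissible ring $R$, then $\AQ(A)\le r$.
\end{lemma}
\begin{proof}
Form the $m$th Kronecker powers of $X$ and $Y$, placing the entries of the $i$th factor in the $i$th copy of $R$. They are an $r^m$-realization of $A^{\otimes m}$ over $R^{\otimes m}$. An induced matching of size $q$ selects an invertible diagonal $q\times q$ submatrix of their product. The rank condition gives $q\le r^m$.
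\end{proof}

\section{Tightness of the triangular bound and realizations}\label{sec:main}

Our main result is a converse of Lemma~\ref{lem:upper}.

\begin{theorem}\label{thm:main}
Let $A$ be a nonzero nonnegative matrix and let $r=\tau(A)$. Assume one of the following:
\begin{enumerate}[label=(\roman*)]
\item the support of $A$ is graded and thick;
\item the support of $A$ is the cocircuit matrix of a matroid;
\item $r\le3$.
\end{enumerate}
Then $\AQ(A)=r$ if and only if $A$ has an $r$-realization over an admissible ring.
\end{theorem}

We will deduce it from a statement about a single spectral point.

\begin{proposition}\label{prop:key}
Let $\phi$ be a spectral point with $\phi(U)=2$, and let $A_1,\dots,A_k$ be graded $0/1$ matrices with $\phi(A_j)=\tau(A_j)$. Then there is one admissible ring over which every $A_j$ has a $\tau(A_j)$-realization.
\end{proposition}

The proof has two parts. We first turn the hypothesis on $\phi$ into a lower bound on the number of equations needed to collapse a certain system of equivalence relations. We then show that the classes of such a system form a module, so that this lower bound becomes the rank condition. In the next two subsections, $\phi$ is a fixed spectral point with $\phi(U)=2$.

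\subsection{Cartesian products}

Let $B_n$ be the matrix with column set $[n]$ whose rows are the $2$-subsets of $[n]$.

\begin{lemma}\label{lem:Bn}
For $n\ge2$, we have $\phi(B_n)=\phi(B_n^\top)=n-1$.
\end{lemma}
\begin{proof}
Clearly $\tau(B_n)\ge n-1$. Moreover $B_2=\one_2$, and $B_3$ is $U$ up to permutation. Suppose that $\phi(B_n)=n-1$ for some $n\ge3$. In $B_n\otimes B_3$, take the columns
\[
T=\{(i,1):i<n\}\cup\{(n,2),(n,3)\}.
\]
The rows $\{i,j\}\times\{1,2\}$ and $\{i,n\}\times d$, for $i,j<n$ and $d$ a row of $B_3$, cut out all $2$-subsets of $T$. The rows $\{i,j\}\times\{2,3\}$ with $i,j<n$ vanish on $T$ and contain $B_{n-1}$. By \eqref{eq:quot}, $\phi(B_{n+1})\le2(n-1)-(n-2)=n$. For the transposes, apply this to the spectral point $A\mapsto\phi(A^\top)$.
\end{proof}

For matrices $C,D$ with column sets $E,E'$, the \emph{Cartesian product} $C\cart D$ has column set $E\times E'$. Its rows are the sets $c\times\{e'\}$ and $\{e\}\times d$, where $c,d$ are rows of $C,D$ and $e\in E$, $e'\in E'$. Put $\rho(C)=|E|-\tau(C)$. We call $C$ \emph{tight} if $\phi(C)=\tau(C)$ and every column is last in some longest chain.

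Chains can be described by linear orders on $E$. In any such order, the columns that are maxima of rows form a chain. Conversely, given a chain, list the other columns first and then $e_1,\dots,e_s$; this makes $e_i$ the maximum of $c_i$. For example, in the lexicographic order on $[n]^2$, each $(i,j)$ with $i,j>1$ is the maximum of $\{1,i\}\times\{1,j\}$. By Lemma~\ref{lem:Bn} and symmetry,
\begin{equation}\label{eq:BB}
B_n\otimes B_n\text{ is tight, and }\rho(B_n\otimes B_n)=2n-1.
\end{equation}

\begin{proposition}\label{prop:cart}
If $C$ and $D$ are tight, then $C\cart D$ is tight and $\rho(C\cart D)=\rho(C)\rho(D)$.
\end{proposition}
\begin{proof}
Let $k=|E|$, $k'=|E'|$, $s=\tau(C)$ and $s'=\tau(D)$. Given $(e,e')$, order $E$ and $E'$ using longest chains ending in $e$ and $e'$, and order $E\times E'$ lexicographically. A pair is the maximum of a row as soon as one of its coordinates is. This gives a chain ending in $(e,e')$ of length
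\[
kk'-(k-s)(k'-s')=sk'+ks'-ss'.
\]
It remains to bound $\phi(C\cart D)$ by this number.

We claim that for tight $C$ and every $0/1$ matrix $D$,
\begin{equation}\label{eq:step}
\phi(C\cart D)\le s\,\phi(\one_k\cart D)-k(s-1)\phi(D).
\end{equation}
The matrix $C\otimes(\one_k\cart D)$ has column set $E\times E\times E'$, and rows $c\times E\times\{e'\}$ and $c\times\{f\}\times d$. Let $T$ be the set of all columns $(e,e,e')$, identified with $E\times E'$. On $T$, the rows of the first kind restrict to $c\times\{e'\}$, and those of the second kind with $f\in c$ restrict to $\{f\}\times d$. All rows of $C\cart D$ arise in this way. The rows of the second kind with $f\notin c$ vanish on $T$ and form $\bigoplus_{f\in E}(C/\{f\})\otimes D$. Since $f$ is last in a longest chain, $\tau(C/\{f\})\ge s-1$. Now \eqref{eq:step} follows from \eqref{eq:quot}.

The matrix $\one_{k'}\cart\one_k$ is the vertex--edge incidence matrix of a complete bipartite graph, so it is a submatrix of $B_{k+k'}^\top$. Applying \eqref{eq:step} to the pair $(D,\one_k)$, we get
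\[
\phi(\one_k\cart D)\le s'(k+k'-1)-k'(s'-1)=s'(k-1)+k'.
\]
Substituting this into \eqref{eq:step} gives $\phi(C\cart D)\le sk'+ks'-ss'$.
\end{proof}

We say that $F\subseteq E$ is \emph{closed} in $C$ if no row has exactly one element outside $F$. Intersections of closed sets are closed. A set $G$ \emph{generates} $C$ if $E$ is the only closed set containing it. In that case the missing columns can be added one at a time, each being the only missing element of some row. They form a chain, and hence
\begin{equation}\label{eq:gen}
|G|\ge\rho(C).
\end{equation}
A \emph{base} of $C$ is the complement of the set of columns of a longest chain. It generates $C$ and has size $\rho(C)$. In these terms, Proposition~\ref{prop:cart} is a product bound for bootstrap percolation. Such bounds are usually proved from a linear representation~\cite{BBMR}, which is not yet available to us.

\subsection{From equivalence relations to modules}\label{sec:modules}

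Let $C_1,\dots,C_m$ be graded matrices with $\phi(C_i)=\tau(C_i)$. Assume that each has at least two columns and is \emph{connected}, meaning that the bipartite graph of its support is connected.

If $c$ is a row of $C_i$ and $e\in c$, then $c\setminus\{e\}$ lies in a base: take a longest chain starting with $c$ and replace its first column by $e$. Every column shares a row with another column, so every column lies in a base. Define
\[
L'=C_1\cart\cdots\cart C_m,\qquad L=L'\cart\one_3\cart\one_3,
\]
with column sets $E'$ and $E=E'\times[3]^2$. By Proposition~\ref{prop:cart}, $L$ is tight. A \emph{product base} is a product of bases of the factors, the bases of $\one_3$ being the $2$-subsets of $[3]$. It generates $L$, one direction at a time, and has size $\rho:=\rho(L)$.

A \emph{system} on a set $Z$ is a family of equivalence relations $(\sim_a)_{a\in E}$ such that $\{a:z\sim_a z'\}$ is closed in $L$ for all $z,z'\in Z$. It is \emph{trivial} if $z\sim_a z'$ always holds. A \emph{constraint} is a single requirement $z\sim_a z'$. Since systems can be intersected, every set of constraints is satisfied by a least system.

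\begin{lemma}\label{lem:count}
Let $|Z|=n\ge2$. If the least system on $Z$ satisfying a set $G$ of constraints is trivial, then $|G|\ge\rho(n-1)$.
\end{lemma}
\begin{proof}
View $G$ as a subset of $E\times Z\times Z$, the column set of $L\cart(B_n\otimes B_n)$. Let $\beta$ be a product base of $L$, and let $F$ be a closed set containing $G$ and all $(a,z,z)$ with $a\in\beta$. For each $a\in E$, the relation $\{(z,z'):(a,z,z')\in F\}$ is reflexive, because $\beta$ generates $L$. It never contains exactly three corners of a rectangle. The rectangles $\{z,z'\}^2$ and $\{z,z'\}\times\{z',z''\}$ show that it is symmetric and transitive. Thus $F$ is a system, so it contains all columns. By \eqref{eq:BB}, \eqref{eq:gen} and Proposition~\ref{prop:cart}, $|G|+\rho n\ge\rho(2n-1)$.
\end{proof}

The next notion is an analogue of the partition representations of matroids~\cite{Mat}. A \emph{model} of a Cartesian product consists of sets $W_a$, one for each column and each with a distinguished element $0$, and a set $\Omega\subseteq\prod_aW_a$ containing the zero tuple, such that:
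\begin{enumerate}[label=(M\arabic*)]
\item the set of coordinates on which two elements of $\Omega$ agree is closed;
\item for every product base $\beta$, the projection $\Omega\to\prod_{a\in\beta}W_a$ is onto.
\end{enumerate}
By (M1), these projections are bijective. A \emph{morphism} of models is a family of maps $W_a\to W'_a$ that preserve $0$ and carry $\Omega$ into $\Omega'$.

Let $R(C)$ be the universal ring for $\tau(C)$-realizations of $C$. Its generators are the entries of $X$ and $Y$, together with one symbol for each pair $e\in c$. Its relations say that this symbol is a two-sided inverse of $(XY)_{c,e}$, and that $(XY)_{c,e}=0$ for $e\notin c$. Put
\[
\Lambda=R(C_1)\otimes_\ZZ\dots\otimes_\ZZ R(C_m),
\]
and fix a column $a_0=(e_1^0,\dots,e_m^0,3,3)$ of $L$.

\begin{lemma}\label{lem:module}
For every model of $L$, the set $W_{a_0}$ can be made into a left $\Lambda$-module with zero element $0$, in such a way that morphisms of models induce $\Lambda$-linear maps.
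\end{lemma}
\begin{proof}
\emph{Step 1: addition.} We use the Eckmann--Hilton argument~\cite{EH}. Consider first a model of $\one_3\cart\one_3$. Its elements are $3\times3$ arrays. Any $2\times2$ subarray can be prescribed, and two entries of a row or column determine the third. For $i,j\in\{1,2\}$, the arrays vanishing on row $3-i$ and column $3-j$ are parametrized bijectively by their $(i,j)$ entry, and also by their $(3,3)$ entry. We use this to identify $W_{ij}$ with $W_{33}$.

Let $\sigma\left(\begin{smallmatrix}u&v\\u'&v'\end{smallmatrix}\right)$ be the $(3,3)$ entry of the array with the indicated upper left corner. If three arguments vanish, then $\sigma$ equals the fourth. Define $u+v=\sigma\left(\begin{smallmatrix}u&v\\0&0\end{smallmatrix}\right)$.

Suppose that two choices of the first row give the same $\sigma$ when the second row is zero. Then they give the same $(1,3)$ entry, so they give the same $\sigma$ for every second row. The same replacement rule holds for the second row and for both columns. In particular, an argument can slide to an adjacent cell containing $0$ without changing $\sigma$. By sliding, $\sigma=u+v$ whenever $u,v$ occupy any two cells and the other two vanish. Thus $+$ is commutative. Applying the replacement rule to both rows, or to both columns, gives
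\[
(u+v)+(u'+v')=\sigma\left(\begin{smallmatrix}u&v\\u'&v'\end{smallmatrix}\right)=(u+u')+(v+v').
\]
Taking $u'=0$ proves associativity. The array with $u$ at $(1,1)$ and zeros at $(1,3),(2,1),(2,3)$ has an inverse of $u$ at $(1,2)$. So $W_{33}$ is an abelian group, and morphisms are additive by construction.

Now let $\Omega$ be a model of $L$, and let $\Omega_{ij}$ be its projection to $E'\times\{(i,j)\}$. Each $\Omega_{ij}$ is a model of $L'$. Moreover, $\Omega\subseteq\prod_{i,j}\Omega_{ij}$ is a model of $\one_3\cart\one_3$, because to prescribe four slices it suffices to prescribe them on a product base of $L'$. For $a\in E'$, the projection of $\Omega$ to $\{a\}\times[3]^2$ is another such model, and taking the coordinate $a$ is a morphism. Hence $\Omega_{33}$ is a subgroup of $\prod_{a\in E'}W_{(a,3,3)}$. From now on we drop the indices $3,3$, so that $\Omega$ is both a group and a model of $L'$.

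\emph{Step 2: transports.} Let $c$ be a row of $L'$ and let $a\ne b$ lie in $c$. Both $c\setminus\{a\}$ and $c\setminus\{b\}$ lie in product bases. By (M1) and (M2), the rule $\omega_a\mapsto-\omega_b$, for $\omega\in\Omega$ vanishing on $c\setminus\{a,b\}$, defines an isomorphism $\theta^c_{ba}\colon W_a\to W_b$ with inverse $\theta^c_{ab}$. Let $\theta^c_{bb}$ be the identity. Splitting the restriction of $\omega$ to $c\setminus\{b\}$ into its coordinates gives
\begin{equation}\label{eq:rel}
\sum_{a\in c}\theta^c_{ba}(\omega_a)=0\qquad(\omega\in\Omega).
\end{equation}

These maps commute in different directions. To see this, let $c,d$ be rows of $C_i,C_j$ with $i\ne j$, and fix all other coordinates. Take $e\ne e'$ in $c$ and $f\ne f'$ in $d$. By (M2), some $\omega$ has any prescribed value $w$ at $(e,f)$ and vanishes on the rest of $(c\setminus\{e'\})\times(d\setminus\{f'\})$. By (M1), it vanishes on $c\times d$ outside $\{e,e'\}\times\{f,f'\}$. Both routes from $(e,f)$ to $(e',f')$ therefore send $w$ to $\omega_{(e',f')}$.

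A \emph{walk} in $C_i$ is a sequence of steps, each joining two columns of a specified row. Composing the maps $\theta$ along a closed walk at $e_i^0$ gives an automorphism of $W:=W_{a_0}$. Let $\Lambda_i\subseteq\operatorname{End}(W)$ be the ring generated by these automorphisms. They are units of $\Lambda_i$, since walks can be reversed. Two walks in different directions span a grid of commuting squares, so $\Lambda_i$ commutes with $\Lambda_j$ for $i\ne j$.

\emph{Step 3: realizations.} Fix $i$, and identify the columns of $C_i$ with the columns of $L'$ that agree with $a_0$ outside position $i$. Choose a walk from $e_i^0$ to each column $e$, and let $\gamma_e\colon W\to W_e$ be the resulting isomorphism. Choose an element $b(c)$ of each row $c$. Define a matrix $\alpha$ over $\Lambda_i$ by
\[
\alpha_{c,e}=\gamma_{b(c)}^{-1}\,\theta^c_{b(c)e}\,\gamma_e\quad(e\in c),\qquad \alpha_{c,e}=0\quad(e\notin c).
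\]
By \eqref{eq:rel}, $\alpha$ annihilates the vector $v=(\gamma_e^{-1}\omega_e)_e$ for every $\omega\in\Omega$.

Let $I,J$ be the sets of rows and columns of a longest chain of $C_i$. The submatrix $\alpha_{I,J}$ is triangular with units on the diagonal. Put $X=\alpha_{:,J}$ and $Y=\alpha_{I,J}^{-1}\alpha_{I,:}$. Then $\alpha-XY$ vanishes on the columns $J$ and annihilates every $v$. By (M2), the coordinates of $v$ outside $J$ are arbitrary, so $\alpha=XY$. This realization defines a homomorphism $R(C_i)\to\Lambda_i$.

The images of these homomorphisms commute, so $W$ is a $\Lambda$-module. The walks, the elements $b(c)$ and the chains can be chosen once for all models. Morphisms commute with the maps $\theta$, and are therefore $\Lambda$-linear.
\end{proof}

\begin{lemma}\label{lem:rank}
The ring $\Lambda$ satisfies the rank condition.
\end{lemma}
\begin{proof}
Let $XY=\id_p$, where $X\in\Lambda^{p\times q}$, $Y\in\Lambda^{q\times p}$ and $p\ge1$. Fix a product base $\beta_0$ of $L$ containing $a_0$. Start with $Z_0=\{o,z_1,\dots,z_p\}$ and the $p(\rho-1)$ constraints $z_i\sim_a o$, for $a\in\beta_0\setminus\{a_0\}$. To obtain $Z_{k+1}$ from $Z_k$, add one new point $z$ for each product base $\beta$ and each map $f\colon\beta\to Z_k$, together with the $\rho$ constraints $z\sim_a f(a)$, for $a\in\beta$. Let $Z=\bigcup_kZ_k$.

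Any system on $Z$ satisfying these constraints gives a model of $L$. Namely, take $W_a=Z/{\sim_a}$, with the class of $o$ as $0$, and let $\Omega$ be the image of $Z$. Consider the model given by the least such system, and let $w\in W_{a_0}^p$ be the vector of classes of the $z_i$. Using Lemma~\ref{lem:module}, choose $u_1,\dots,u_q\in Z$ representing the coordinates of $Yw$. Now impose the $q$ further constraints $u_j\sim_{a_0}o$. The least system for the enlarged set of constraints gives a second model, and the quotient maps form a morphism. The image $w'$ of $w$ satisfies $Yw'=0$, so $w'=XYw'=0$. In other words, $z_i\sim_{a_0}o$ for all $i$ in the second system.

This system is the increasing union of the least systems on the finite sets $Z_k$, each taken with the constraints among its own points. So for some $k$, the set $Z_k$ contains all $u_j$ and its least system has $z_i\sim_{a_0}o$ for all $i$. That system is trivial. Indeed, each $z_i$ is related to $o$ for all $a\in\beta_0$, hence for all $a$, and the same follows for the added points by induction. With $n=|Z_k|$, Lemma~\ref{lem:count} gives
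\[
p(\rho-1)+\rho(n-p-1)+q\ge\rho(n-1),
\]
that is, $q\ge p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Split each $A_j$ into connected direct summands. Both $\phi$ and $\tau$ are additive and $\phi\ge\tau$, so each summand $C$ satisfies $\phi(C)=\tau(C)$. It is also graded, because a longest chain restricts to a longest chain of each summand. Let $R$ be the tensor product of the rings $R(C)$ over all summands with at least two columns, or $\ZZ$ if there are none. Lemma~\ref{lem:rank}, applied to lists in which these summands are repeated, shows that $R$ is admissible. A summand with one column has a $1$-realization over every ring. Taking direct sums of the realizations finishes the proof.
\end{proof}

\subsection{Proof of the criterion}

The \emph{zero graph} of a matrix is the bipartite graph joining row $c$ to column $e$ when $A_{c,e}=0$. A nonempty matrix is a \emph{configuration} if its zero graph has minimum degree at least $2$ and no $4$-cycle. We then call the columns \emph{points} and the rows \emph{lines}, with zeros as incidences. The following lemma is proved in Appendix~\ref{app}.

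\begin{lemma}\label{lem:extend}
Let a configuration have a $3$-realization over an admissible ring, and let $\ell$ be one of its lines. Then it is a submatrix of another such configuration, which has a new point lying on $\ell$ and on no other old line. The same holds with points and lines interchanged.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The criterion is sufficient by \eqref{eq:tri} and Lemma~\ref{lem:upper}. Conversely, let $A$ be a $0/1$ matrix with $\AQ(A)=r$. We may delete zero rows and columns.

\emph{Case (i).} By Theorem~\ref{thm:duality}, some spectral point has $\phi(A)=r$. Since $A$ is thick, Lemma~\ref{lem:block} gives $\phi(U)\le2=\tau(U)$. Proposition~\ref{prop:key} applies.

\emph{Case (ii).} Let $A=A_M$. The columns of a chain are independent in $M$, and a matroid basis with its fundamental cocircuits forms an identity submatrix. Every row and every column occurs in such a submatrix. Hence $A$ is graded, and $\Q(A)=r$ is the rank of $M$.

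If all circuits have at most two elements, then $A$ is $\id_r$ with repeated columns, which is realized over $\ZZ$. Otherwise, take three elements $e_1,e_2,e_3$ of a circuit. Remove $e_3$ from the circuit and extend the rest to a basis $T\cup\{e_1,e_2\}$, where $|T|=r-2$. Then $T\cup\{e_i,e_j\}$ is a basis for all $i\ne j$. The three hyperplanes spanned by the sets $T\cup\{e_i\}$ give rows that vanish on $T$ and form $U$ on $e_1,e_2,e_3$. Since $A|_T$ contains $\id_{r-2}$, the matrix $A$ is thick, and case (i) applies.

\emph{Case (iii).} Delete repeated rows and columns as well, and let $\Gamma$ be the zero graph. Now any two rows contain a chain of length $2$, and so do any two columns. Concatenating chains, we see that an $i\times j$ zero submatrix with $i,j\in\{1,2\}$ forces $r\ge i+j$. Thus $A=(1)$ if $r=1$. If $r=2$, then $\Gamma$ has maximum degree at most $1$, so $A$ has the support of a rational matrix $(u_c-v_e)_{c,e}$, whose rank is at most $2$.

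Let $r=3$, so that $\Gamma$ has no $4$-cycle. Repeatedly delete vertices of degree at most $1$, and suppose first that a nonempty configuration $A^\circ$ remains. Let a point $a$ lie on a line $\ell$ of $A^\circ$. Choose a second point $b$ on $\ell$, second lines $\ell_a,\ell_b$ through $a,b$, and a second point $a'$ on $\ell_a$. The rows $\ell,\ell_a,\ell_b$ and the columns $a',b,a$ form a chain. Hence $A^\circ$ is graded, and $\tau(A^\circ)=\AQ(A^\circ)=3$.

Suppose that some point lies on three lines of $A^\circ$. These lines, with one further point on each, form $U$, and they vanish at their common point. So $A^\circ$ is thick. The same holds if some line has three points. In both situations, case (i) realizes $A^\circ$. Otherwise $A^\circ$ is a disjoint union of polygons, which we realize over $\mathbb Q$ by placing all vertices on a parabola. If nothing remains after the deletions, let $A^\circ$ be an auxiliary triangle realized over $\mathbb Q$.

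Finally, restore the deleted vertices in reverse order. Each is adjacent to at most one vertex of $\Gamma$ already present. If it has such a neighbor, apply Lemma~\ref{lem:extend} once. If it has none, apply the lemma twice, first creating an auxiliary neighbor. This exhibits $A$ as a submatrix of a configuration with a $3$-realization over an admissible ring.
\end{proof}

\section{Some consequences of the criterion}\label{sec:consequences}

A ring is \emph{stably finite} if $XY=\id$ implies $YX=\id$ for square matrices. By a theorem of Malcolmson, every ring satisfying the rank condition has a nonzero stably finite quotient (see~\cite[Section 1C]{Lam}). Realizations pass to quotients, so to exclude them it suffices to consider nonzero stably finite rings $R$.

Consider a $3$-realization of a simple rank-$3$ matroid over such a ring. The vectors of three non-collinear points and the covectors of their three joining lines form two square matrices. Their product is diagonal and invertible, so both are invertible. This has two consequences for $v\in R^3$.
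\begin{enumerate}[label=(F\arabic*)]
\item If $x_\ell v=0$ and $a,b$ are distinct points of $\ell$, then $v\in y_aR+y_bR$.
\item If $v$ is annihilated by two distinct lines through $a$, then $v=y_a\nu$ for some $\nu\in R$. If moreover $x_\ell v$ is a unit for some line $\ell$, then $\nu$ is a unit.
\end{enumerate}
We say that $v$ \emph{represents} $a$ if $v=y_a\nu$ for a unit $\nu$. We write $\eps_1,\eps_2,\eps_3$ for the standard basis vectors.

\subsection{Projective planes}

\begin{theorem}\label{thm:planes}
Let $\Pi$ be a finite projective plane. If $\Pi$ is Desarguesian, then $\Q(A_\Pi^{\otimes m})=3^m$ for all $m$. Otherwise $\AQ(A_\Pi)>3=\Q(A_\Pi)$.
\end{theorem}
\begin{proof}
A finite Desarguesian plane has coordinates in a field, so the first statement follows from Lemma~\ref{lem:upper} and $\Q(A_\Pi)=3$. For the second, suppose that $\AQ(A_\Pi)=3$. Theorem~\ref{thm:main} gives a realization over a nonzero stably finite ring, and we check that the classical proof of Desargues' theorem works there.

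Let $\ell_1,\ell_2,\ell_3$ be distinct lines through $o$, and let $o,a_i,b_i$ be distinct points of $\ell_i$. Let $c_{ij}$ be the intersection of the lines $a_ia_j$ and $b_ib_j$. By (F1), $y_o=u_i+v_i$ with $u_i\in y_{a_i}R$ and $v_i\in y_{b_i}R$. Applying a line through $b_i$ other than $\ell_i$ shows that $u_i$ represents $a_i$. The vector $w_{ij}=u_i-u_j=v_j-v_i$ is annihilated by both $a_ia_j$ and $b_ib_j$, and $x_{\ell_j}w_{ij}=x_{\ell_j}u_i$ is a unit. By (F2), $w_{ij}$ represents $c_{ij}$. Since $w_{12}+w_{23}+w_{31}=0$, a line through two of these three points contains the third.
\end{proof}

Let $A_p$ be the non-incidence matrix of the plane over $\mathbb F_p$, for a prime $p$. Haemers~\cite{Hae} and Alon~\cite{Alo} used rank bounds to show that Shannon capacity is neither multiplicative nor additive. Here, any two of these planes give such an example.

\begin{theorem}\label{thm:char}
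For distinct primes $p,p'$, no spectral point takes the value $3$ on both $A_p$ and $A_{p'}$. Consequently, although $\AQ(A_p)=\AQ(A_{p'})=3$,
\[
\AQ(A_p\oplus A_{p'})>6\quad\text{and}\quad\AQ(A_p\otimes A_{p'})>9,
\]
and $\AQ$ is not the pointwise minimum of finitely many spectral points.
\end{theorem}
\begin{proof}
The matrices are graded and thick. If such a spectral point existed, Proposition~\ref{prop:key} would realize both planes over one ring $R$, which we may take nonzero and stably finite. It suffices to show that $p=0$ in $R$, since then also $p'=0$, and so $1=0$.

Change basis and rescale so that $\eps_1,\eps_2,\eps_3$ and their sum represent the points with the same coordinates. Call an integer vector with some coordinate equal to $1$ \emph{good} if its image in $R^3$ represents its reduction modulo $p$. By (F2), such a vector is good if it is an integer combination of two good vectors in two ways, where the two pairs span distinct lines modulo $p$. So $(1,1,0)$ and $(0,1,1)$ are good. The identities
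\begin{align*}
(k+1,1,1)&=(k,0,1)+(1,1,0)=(0,1,1)+(k+1)\eps_1,\\
(k+1,0,1)&=(k+1,1,1)-\eps_2=\eps_3+(k+1)\eps_1
\end{align*}
show inductively that every $(k,0,1)$ with $k\ge0$ is good. Taking $k=p$ gives $p=0$ in $R$. The remaining claims follow from Theorem~\ref{thm:duality}, since the minimum there is attained.
\end{proof}

\subsection{Gaps and accumulation points}

\begin{theorem}\label{thm:values}
If $\AQ(A)<3$, then $\AQ(A)=\tau(A)\in\{0,1,2\}$. On the other hand, for all integers $r\ge3$ and $k\ge2$, there is a $0/1$ matrix $A$ with
\[
r<\AQ(A)\le r+2^{1-k}.
\]
\end{theorem}

The examples are partial Dowling geometries with approximate representations in the rank metric, in the spirit of K\"uhne and Yashfe~\cite{KY}.

\begin{proof}
If $\AQ(A)<3$, then $\tau(A)\le2$. For $A\neq0$, the proof of Theorem~\ref{thm:main}(iii) constructs a $\tau(A)$-realization over $\mathbb Q$ from this inequality alone. The first claim follows from Lemma~\ref{lem:upper}.

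For the second, Theorem~\ref{thm:duality} gives $\AQ(A\oplus\id_j)=\AQ(A)+j$, so we may take $r=3$. Put $N=2^k$. Let $S\subset\ZZ^2$ consist of $0$ and the following points on three rays:
\[
\{(2^i,0):0\le i\le k\},\quad \{(0,2^i):0\le i\le k+1\}\cup\{(0,3),(0,3N)\},\quad\{(2^i,3\cdot2^i):0\le i\le k\}.
\]
The only solutions of $s+t=u$ in $S$ that do not lie on a single ray are
\begin{equation}\label{eq:mixed}
(1,0)+(0,3)=(1,3),\qquad (N,0)+(0,3N)=(N,3N),
\end{equation}
each with the summands in either order. Let $T$ be the set of all solutions $(s,t,u)$, except the two given by the second equation.

Define a simple rank-$3$ matroid $M$ with points $p_1,p_2,p_3$ and $s^{12},s^{23},s^{13}$ for $s\in S$. Its lines are the three \emph{sides} $\{p_i,p_j\}\cup\{s^{ij}:s\in S\}$, the triples $\{s^{12},t^{23},u^{13}\}$ with $(s,t,u)\in T$, and all pairs not contained in one of these. Two lines share at most one point, so $M$ is well defined. Let $A=A_M$.

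\emph{Lower bound.} Suppose that $\AQ(A)=3$. Then $A$ has a $3$-realization over a nonzero stably finite ring. After a change of basis and rescaling,
\begin{equation}\label{eq:dowling}
y_{p_i}=\eps_i,\qquad y_{s^{ij}}=\eps_i\,g_{ij}(s)-\eps_j,
\end{equation}
where the $g_{ij}(s)$ are units. Up to a unit, the line through $s^{12}$ and $t^{23}$ has covector $(1,\,g_{12}(s),\,g_{12}(s)g_{23}(t))$. Hence $g_{12}(s)g_{23}(t)=g_{13}(u)$ if and only if $(s,t,u)\in T$. In particular $g_{13}(s)=g_{12}(s)g_{23}(0)=g_{12}(0)g_{23}(s)$. It follows that $g(s)=g_{13}(s)g_{13}(0)^{-1}$ satisfies
\[
g(s)g(t)=g(u)\iff(s,t,u)\in T.
\]
Let $\xi=g(1,0)$ and $\zeta=g(0,1)$. The triples on the two axes give $g(N,0)=\xi^N$, $g(0,3)=\zeta^3$ and $g(0,3N)=\zeta^{3N}$. The first equation of \eqref{eq:mixed} gives $g(1,3)=\xi\zeta^3=\zeta^3\xi$. Repeated squaring on the third ray now yields $g(N,3N)=\xi^N\zeta^{3N}=g(N,0)g(0,3N)$. This contradicts the definition of $T$.

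\emph{Upper bound.} Let $P_+$ and $P_-$ be the $N\times N$ cyclic shift matrices with corner entry $1$ and $-1$ respectively. They are orthogonal, $P_\pm^N=\pm\id$, and $P_+-P_-$ has rank $1$. For $(i,j)\in S$, put $g(i,j)=2^i3^jP_+^i$ on the two axes, and $g(i,j)=2^i3^jP_-^i$ on the third ray. Let $\delta(s,t,u)=g(s)g(t)-g(u)$.

If $s+t\ne u$, then $\delta(s,t,u)$ is invertible, being a difference of orthogonal matrices scaled by distinct positive numbers. For the two excluded triples it is a nonzero multiple of $\id$. On $T$ it vanishes, except at the two triples from the first equation of \eqref{eq:mixed}, where it has rank $1$. Also $g(s)-g(s')=\delta(s,0,s')$ is invertible for $s\neq s'$.

Define block vectors by \eqref{eq:dowling} with all $g_{ij}=g$. To each side assign the coordinate covector that vanishes on it. To the two-point line joining $s^{ij}$ to the opposite vertex assign $\eps_i^\top+g(s)\eps_j^\top$. These covectors vanish on the points of their lines and are invertible on all other points. Every remaining line has points on two or three different sides. Choose two of these points, and assign the covector $(\id,a,b)$ that annihilates them; here $a,b$ are invertible. It is invertible on $p_1,p_2,p_3$ and on the other points of those two sides. At a further point of the third side, its value is $\delta(s,t,u)$ up to invertible factors, where $s^{12},t^{23},u^{13}$ are that point and the two chosen ones.

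We obtain a real block matrix of rank at most $3N$. Its blocks are invertible on the support of $A$ and vanish elsewhere, except for two blocks of rank $1$. Replacing these two by zero gives rank at most $3N+2$. Restricting the $m$th Kronecker power to an induced matching, we get $\Q(A^{\otimes m})N^m\le(3N+2)^m$. Thus $\AQ(A)\le3+2/N$.
\end{proof}

\appendix
\section{Proof of the extension lemma}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
Let $R$ be the given ring. We first show that the ring $R((z))$ of Laurent series in a central variable is admissible. Its $m$th tensor power maps to $R^{\otimes m}((z_1))\cdots((z_m))$. So it suffices to check that the rank condition passes from a ring $K$ to $K((z))$.

Let $XY=\id_p$ over $K((z))$, with inner dimension $q$, and choose $d\ge0$ such that $z^dX$ and $z^dY$ have entries in $K[[z]]$. Let them act on vectors of power series modulo $z^n$, for $n>2d$. This gives two matrices over $K$, with inner dimension $qn$, whose product is multiplication by $z^{2d}$. That product contains an identity submatrix of size $p(n-2d)$. Hence $p(n-2d)\le qn$ for all large $n$, and $p\le q$.

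We now extend the configuration over $R((z))$, where a series is a unit if its lowest nonzero coefficient is. Choose distinct points $a,b$ on $\ell$, a second line $\ell'$ through $a$, a second point $a'$ on $\ell'$, and a second line $\ell''$ through $a'$. Add a point $u$ and a line $h$ with
\[
y_u=y_a+zy_b,\qquad x_h=x_{\ell'}-\mu x_{\ell''},\qquad \mu=(x_{\ell'}y_u)(x_{\ell''}y_u)^{-1}.
\]
The only old line containing both $a$ and $b$ is $\ell$. Thus $x_\ell y_u=0$, and every other old line takes a unit value on $y_u$. Since $b$ is not on $\ell'$ and $a$ is not on $\ell''$, the series $\mu$ is $z$ times a unit of $R[[z]]$. Also $x_hy_u=0$ by the choice of $\mu$. The only old point on both $\ell'$ and $\ell''$ is $a'$, so $x_hy_{a'}=0$, and $x_h$ takes a unit value on every other old point.

The zero graph has gained exactly the path $\ell,u,h,a'$. It still has minimum degree at least $2$, and it has no $4$-cycle because $a'$ is not on $\ell$. The dual statement follows by transposing and passing to the opposite ring, which is again admissible.
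\end{proof}

\end{document}
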